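\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\pre}{\mathit{prec}}
\newcommand{\just}{\mathit{just}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\coNEXP}{\mathrm{coNEXP}}
\newcommand{\dt}[1]{\langle #1\rangle}

\title{The Cost of Fail-Safeness\\ under Modular Translations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A propositional set of defaults is \emph{total} if it has a Reiter extension for every consistent background theory. We determine the cost of translating total sets into fail-safe semantics when the translation may add variables but may not depend on the background theory. If there are never more than $k$ extensions, size polynomial in $k$ and in the original size suffices, for a variant of justified default logic. Size $k^{\Omega(1)}$, exponential in the number of variables, is necessary in the worst case for every fail-safe semantics that is regular, that is, checkable in polynomial time with consistency tests. Normal, justified and constrained default logic need exponential size already for $k=2$. These bounds use no complexity assumption. Finally, some regular semantics that merely guarantees extensions admits polynomial-size translations of this kind for all total sets if and only if $\NEXP=\Sigma^p_3$.
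\end{abstract}

\tableofcontents

\section{Introduction}

In Reiter's default logic \cite{Rei80}, a line of reasoning can undermine its own assumptions. Take an empty background theory and the defaults
\[
d_1=\frac{:a\wedge\neg b}{a},\qquad d_2=\frac{:b}{b}.
\]
After $d_1$ has been applied, $d_2$ is still applicable, and its consequence refutes the justification of $d_1$. This attempt fails, and the only extension is the one generated by $b$. Justified \cite{Luk88} and constrained \cite{DSJ94} default logic rule out such dead ends: they stop after $d_1$ and accept a second extension, generated by $a$. Liberatore \cite{Lib07} calls a semantics without dead ends \emph{fail-safe}, and asks what is lost by adopting one.

His answer is that time is lost but space is not. Every theory that has extensions is equivalent, up to new variables, to a normal default theory of polynomial size. That theory cannot be found in polynomial time unless $\Sigma^p_2\cap\Pi^p_2=\Delta^p_2$. The translation computes one extension in advance and redirects every failed attempt to it. It must therefore be redone whenever the background theory changes.

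Defaults, however, are meant to be written once and used with many background theories. Translations that respect this use are called \emph{modular} \cite{Imi87,Got95,Jan03}, and Liberatore leaves them aside. We study them in the case most favorable to fail-safe semantics: that of \emph{total} sets of propositional defaults, which have a Reiter extension for every consistent background theory. The set $\{d_1,d_2\}$ is total. The usual proof of untranslatability, which exhibits a theory without extensions, says nothing about such sets.

The cost of removing failure from a total set turns out to be governed by its largest number $k$ of extensions. We give a modular translation, of size polynomial in $k$ and in the original size, into a fail-safe variant of justified default logic that we call two-stage default logic. Given $k$, a randomized algorithm produces the translation within a time bound of the same kind. No extension has to be computed in advance.

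The dependence on $k$ cannot be removed. We exhibit total sets of size $O(n^3)$ with $k\le 2^n$ whose modular translations have size $2^{\Omega(n)}$. This holds for every fail-safe semantics that is \emph{regular}, meaning that its conditions can be checked in polynomial time with consistency tests. New variables are allowed, only the skeptical consequences have to be preserved, and no complexity assumption is made. Under modular translations, failure is therefore an advantage in space as well as in time.

The established fail-safe semantics fare worse than this general bound requires. A total set of $2n+2$ defaults with at most \emph{two} extensions needs $2^{\Omega(n)}$ defaults in any modular translation into normal, justified or constrained default logic.

Finally, we drop fail-safeness and ask only that the target semantics be regular and give every theory an extension. Can any such repair of default logic express all total sets modularly in polynomial size? We prove that one can if and only if $\NEXP=\Sigma^p_3$. For polynomial-time translations the condition is $\NEXP=\Sigma^p_2$.

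\section{Definitions}

\subsection{Default Logics}

We follow the operational approach \cite{AS94,FM94} in the form used in \cite{Lib07}. Formulae are propositional. A default $d=\frac{\alpha:\beta}{\gamma}$ has precondition $\pre(d)=\alpha$, justification $\just(d)=\beta$ and consequence $\cons(d)=\gamma$. An omitted precondition is $\true$. On sets and sequences of defaults, $\just$ and $\cons$ denote conjunctions. A default theory $\dt{D,W}$ consists of a finite set of defaults, of size $\|D\|$, and a consistent formula $W$, the background theory.

A \emph{process} is a sequence $\Pi$ of distinct defaults such that $W\wedge\cons(\Pi)$ is consistent and $W\wedge\cons(\Pi[d])\models\pre(d)$ for all $d\in\Pi$. Here $\Pi[d]$ is the part of $\Pi$ before $d$. A semantics says which processes are \emph{successful} and which are \emph{closed}. A process with both properties generates the \emph{extension} $W\wedge\cons(\Pi)$, taken up to equivalence. The skeptical consequences are the formulae that every extension entails.

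\begin{description}
\item[Reiter:] $\Pi$ is successful if $W\wedge\cons(\Pi)\wedge\just(d)$ is consistent for each $d\in\Pi$. It is closed if no $d\notin\Pi$ has its precondition entailed by, and its justification consistent with, $W\wedge\cons(\Pi)$.
\item[Justified:] success is as for Reiter. $\Pi$ is closed if no $\Pi\cdot[d]$ is a successful process.
\item[Constrained:] $\Pi$ is successful if $W\wedge\cons(\Pi)\wedge\just(\Pi)$ is consistent. It is closed if no $\Pi\cdot[d]$ is a successful process.
\end{description}

\emph{Normal} default logic admits only defaults with $\just(d)=\cons(d)$, on which the first two semantics agree. We add one variant. It differs from justified default logic in that rules which assume nothing do not count against the assumptions of other rules.

\begin{description}
\item[Two-stage:] let $\Pi^\circ$ consist of the defaults of $\Pi$ whose justification is not the constant $\true$. $\Pi$ is successful if $W\wedge\cons(\Pi^\circ)\wedge\just(d)$ is consistent for each $d\in\Pi$. It is closed if no $\Pi\cdot[d]$ is a successful process.
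\end{description}

A \emph{test} asks whether $W\wedge\varphi$ is consistent, or whether $\neg W\wedge\varphi$ is, for some formula $\varphi$. Two tests decide the consistency of any Boolean combination of $W$ and other formulae.

\begin{definition}\label{regular}
A semantics is \emph{regular} if:
\begin{enumerate}
\item the empty process is successful, and so is every prefix of a successful process;
\item success and closure of a process $\Pi$ are decided by an algorithm that is given $D$ and the set of defaults in $\Pi$, accesses $W$ only by tests of unit cost, and runs in time polynomial in $\|D\|$.
\end{enumerate}
It is \emph{fail-safe} if every successful process can be continued to a successful and closed one. It \emph{guarantees extensions} if every theory has one.
\end{definition}

This is our formalization of the regular semantics of \cite{Lib07}. It lets the algorithm read $D$ and choose its tests adaptively. That latitude strengthens the negative results, and we exploit it only in one direction of Theorem~\ref{nexp}.

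The semantics above are all regular, and all but Reiter's are fail-safe. A regular fail-safe semantics guarantees extensions. In such a semantics, a successful process that is not closed can be extended by one default to another successful process.

\subsection{Translations}

Let $X$ be the set of variables of $D$. A \emph{point} is a truth assignment to $X$. When $W$ is a formula over $X$, we write $M$ for the set of points satisfying it. Two formulae are \emph{var-equivalent} if they have the same consequences over $X$. The set to be translated is always read under Reiter's semantics.

\begin{definition}
A \emph{modular translation} of $D$ is a pair $\dt{D',W'}$, possibly with new variables, such that $W\wedge W'$ is consistent for every consistent $W$ over $X$. It is \emph{faithful} if, for every such $W$, the theories $\dt{D,W}$ and $\dt{D',W\wedge W'}$ have the same extensions up to var-equivalence. It is \emph{consequence-preserving} if they have the same skeptical consequences over $X$.
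\end{definition}

Several extensions of the translation may be var-equivalent to the same original extension. Our positive results give faithful translations, and the negative ones assume only that consequences are preserved. They use this assumption through the following fact.

\begin{lemma}\label{sound}
If $\dt{D',W'}$ is consequence-preserving, every model of an extension of $\dt{D',W\wedge W'}$ satisfies some extension of $\dt{D,W}$.
\end{lemma}

\begin{proof}
The disjunction of the extensions of $\dt{D,W}$ is a skeptical consequence over $X$.
\end{proof}

\subsection{Defaults That Always Have Extensions}

\begin{definition}
A set of defaults $D$ is \emph{total} if $\dt{D,W}$ has a Reiter extension for every consistent $W$. It is \emph{$k$-bounded} if $\dt{D,W}$ has at most $k$ Reiter extensions for every consistent $W$.
\end{definition}

Reiter's conditions depend only on the consequences of $W$ over $X$, so it is enough to consider formulae $W$ over $X$. Note that $W$ may mention every variable of $D$. Table~\ref{summary} collects the results.

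\begin{table}[ht]
\centering\small
\begin{tabular}{l|l}
Target semantics & Size of modular translations\\ \hline
Two-stage & polynomial in $\|D\|$ and $k$\\
Any regular fail-safe & $k^{\Omega(1)}$, even if $\|D\|=O(\log^3k)$\\
Normal, justified, constrained & at least exponential, even if $k=2$\\
Some regular one guaranteeing extensions & polynomial in $\|D\|$ iff $\NEXP=\Sigma^p_3$
\end{tabular}
\caption{Worst-case cost of translating a total $k$-bounded set $D$.}
\label{summary}
\end{table}

\section{Translations}

We first show that the extensions of a $k$-bounded set can be listed deterministically with few tests. We then simulate the listing algorithm by defaults that cannot fail. In this section $D$ has $m$ defaults and $n$ variables.

\subsection{Listing the Extensions}

Call $G\subseteq D$ \emph{generating} if some ordering of it is a successful and closed Reiter process. Generating sets correspond one-to-one to extensions. Indeed, $G$ consists of the defaults whose precondition is entailed by the extension and whose justification is consistent with it.

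A deterministic procedure checks whether $G$ is generating. It orders $G$ greedily, always appending a default whose precondition is already entailed, and then checks consistency, success and closure. The greedy choice is harmless because entailment is monotonic. We may assume that the procedure makes exactly $r$ tests, with $r$ polynomial in $m$, all of the form $W\wedge\varphi$ with $\varphi$ over $X$.

A \emph{certificate} $c$ is a set $G$ together with a sequence of answers that makes the procedure accept. It is a string of $\ell=m+r$ bits. Let $A_c$ be the set of points that falsify every $\varphi$ answered ``inconsistent''. The model sets of the formulae $\varphi$ answered ``consistent'' are the \emph{demands} of $c$. There are between $1$ and $r$ demands.

The answers in $c$ are the true ones exactly when $M\subseteq A_c$ and $M$ meets every demand. We then say that $c$ \emph{holds in} $M$. Each generating set has exactly one certificate that holds. So, if $D$ is $k$-bounded, at most $k$ certificates hold in any nonempty set of points.

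The algorithm maintains a set $P$ of points known to be in $M$ and a set $Z$ of points known to be outside $M$. Both are initially empty. A certificate $c$ is \emph{live} if $P\subseteq A_c$ and every demand of $c$ meets $A_c\setminus Z$. Certificates that hold in $M$ are always live. The \emph{weight} $w(u)$ of a point is the number of live certificates $c$ with $u\notin A_c$.

Put $\theta=1/(12rk)$. A set of points $H$ is an \emph{$N$-filter} if
\[
\{u : w(u)\ge 3\theta N\}\ \subseteq\ H\ \subseteq\ \{u : w(u)\ge\theta N\}.
\]
Testing whether $M$ meets a filter makes progress whatever the answer is.

\begin{lemma}\label{progress}
Let $D$ be $k$-bounded. Suppose that at most $N$ certificates are live, where $N\ge4k$, and that $H$ is an $N$-filter. Adding a point of $H$ to $P$ leaves at most $(1-\theta)N$ live certificates. So does adding all of $H$ to $Z$.
\end{lemma}

\begin{proof}
A point of $H$ has weight at least $\theta N$, which proves the first claim.

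Let $L$ be the set of certificates still live after $H$ is added to $Z$. For each $c\in L$, choose in each demand a point of $A_c\setminus H$, and call these points the witnesses of $c$. Before the update, each witness had weight less than $3\theta N$. Draw an arc from $c$ to $c'\in L$ if some witness of $c$ is outside $A_{c'}$.

This graph has no loops, and its out-degrees are at most $\Delta=3r\theta N$. Every nonempty subgraph thus has a vertex with at most $2\Delta$ neighbors. Repeatedly choosing such a vertex and deleting it with its neighbors gives an independent set $J$ with $|J|\ge|L|/(2\Delta+1)$.

The set of all witnesses of members of $J$ is contained in $A_c$, and meets every demand of $c$, for each $c\in J$. All members of $J$ hold in it, so $|J|\le k$. Therefore
\[
|L|\le k(6r\theta N+1)=N/2+k\le 3N/4\le(1-\theta)N. \qedhere
\]
\end{proof}

Filters can be found by approximate counting with hash functions \cite{Sto85}. There are doubly exponentially many background theories, but only exponentially many ways in which they can steer the algorithm. One choice of hash functions therefore serves for all of them, as in Adleman's argument \cite{Adl78}.

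\begin{lemma}\label{list}
There is a deterministic algorithm with the following properties. It receives $D$, $k$ and a string $\rho$, and makes only tests of the form $W\wedge\varphi$. Its running time and the length of $\rho$ are polynomial in $\|D\|$ and $k$. If $D$ is $k$-bounded, then at least $3/4$ of the strings $\rho$ make it list the generating sets correctly for all consistent $W$ over $X$ simultaneously.
\end{lemma}

\begin{proof}
Let $N_i=(1-\theta)^i2^\ell$, and let $T\le\ell/\theta$ be least with $N_T<4k$. In round $i=0,\dots,T-1$, the algorithm builds a circuit for a set $H$, intended to be an $N_i$-filter. It tests whether $M$ meets $H$, encoding the circuit with auxiliary variables. If so, it finds a point of $M\cap H$ by $n$ further tests and adds it to $P$. If not, it adds $H$ to $Z$.

Since $P$ is a list and $Z$ is a union of circuits, being live is an NP property. Tests provide an NP oracle, because $W$ is consistent and $\varphi$ may avoid $X$. Live certificates can thus be listed by prefix search, in polynomial time each.

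If every $H$ is a filter, Lemma~\ref{progress} shows that at most $N_i$ certificates are live at the start of round $i$, and fewer than $4k$ at the end. The algorithm finishes by listing up to $4k$ live certificates and checking which of their sets are generating.

\emph{Building $H$.} Write $N=N_i$ and suppose that at most $N$ certificates are live. Let $j\ge0$ be least with $2^{j+1}>\theta^2N/16$. A \emph{trial} reads from $\rho$ a fresh random affine map $h:\mathbb F_2^\ell\to\mathbb F_2^j$. It lists the live certificates with $h(c)=0$, stopping after $512/\theta^2$ of them. It estimates $w(u)$ as $2^j$ times the number of listed $c$ with $u\notin A_c$.

The values of $h$ are pairwise independent. Without the cutoff, the estimate has mean $w(u)$ and variance $(2^j-1)w(u)\le\theta^2N^2/16$. By Chebyshev's inequality, its error is at least $\theta N$ with probability at most $1/16$. The expected number of live certificates with $h(c)=0$ is at most $N/2^j<32/\theta^2$. By Markov's inequality, the cutoff matters with probability at most $1/16$. For each $u$, a trial therefore errs by less than $\theta N$ with probability at least $7/8$.

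Make $t=2((n+1)T+n+2)$ trials. Let $H$ contain the points whose estimate is at least $2\theta N$ in more than half of them. The $t$ lists give a circuit for $H$ of polynomial size, independent of the size of $Z$. For a fixed point, the probability that at least half of the trials err by $\theta N$ or more is at most $2^t8^{-t/2}=2^{-t/2}$. If this happens for no point, $H$ is an $N$-filter.

\emph{Fixing $\rho$.} A round has at most $2^n+1$ outcomes: a point, or the answer that $M$ misses $H$. So there are at most $2^{(n+1)T}$ sequences of fewer than $T$ outcomes. A sequence of length $i$ and the random bits of the earlier rounds determine $P$ and $Z$ at round $i$.

Call the sequence bad if at most $N_i$ certificates are then live but $H$ is not an $N_i$-filter. Each round uses fresh bits, so a fixed sequence is bad with probability at most $2^{n-t/2}$. Some sequence is bad with probability at most $2^{(n+1)T+n-t/2}=1/4$. If none is, induction on the rounds shows that the algorithm is correct for every $W$.
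\end{proof}

\subsection{Translation into Two-Stage Default Logic}

We use two devices from \cite{Lib07}: a pair of defaults records the answer to a test, and wrong guesses are redirected to a genuine extension. Here that extension is computed by the translated defaults themselves.

\begin{theorem}\label{upper}
Every total $k$-bounded set $D$ has a faithful modular translation into two-stage default logic of size polynomial in $\|D\|$ and $k$. Given $D$ and $k$, a randomized algorithm outputs one with probability at least $3/4$, in time polynomial in $\|D\|$ and $k$.
\end{theorem}

\begin{proof}
Choose $\rho$ at random, and assume that it is one of the strings for which Lemma~\ref{list} holds. Consider the following program. It guesses $G_0\subseteq D$ and lists the generating sets. It outputs $G_0$ if $G_0$ is on the list, and the first set of the list otherwise. As $D$ is total, the possible outputs are exactly the generating sets.

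Unroll the program into a circuit with gates $g_1,\dots,g_s$ in topological order, and use these as new variables. The first $m$ gates are the guess. We can arrange that every other gate $g_j$ is true exactly when $W\wedge\varphi_j$ is consistent with the values of $g_1,\dots,g_{j-1}$. Here $\varphi_j$ is a formula over those gates, $X$, and private variables.

For a Boolean gate, $\varphi_j$ is the function it computes. For a test, earlier gates hold the code of the tested formula. Then $\varphi_j$ says that its private variables describe an evaluation of the coded formula with result true, on $X$ and on some values of its other variables. All these formulae can be built in polynomial time.

Let $e_1,\dots,e_s$ be new variables and let $e_0=\true$. For $j>m$, the set $D'$ contains
\[
\frac{e_{j-1}:\varphi_j\wedge g_j}{g_j\wedge e_j},
\qquad
\frac{e_{j-1}\wedge\neg\varphi_j:\neg g_j}{\neg g_j\wedge e_j}.
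\]
For $j\le m$, it contains the same pair with the conjuncts $\varphi_j$ and $\neg\varphi_j$ omitted. If $o_d$ is the gate saying that $d$ is in the output, the last default is
\[
\frac{e_s:\true}{\bigwedge_{d\in D}(o_d\rightarrow\cons(d))}.
\]
We take $W'=\true$.

Consider a successful process with one default from each of the first $j-1$ pairs. Its consequences fix $g_1,\dots,g_{j-1}$ and $e_1,\dots,e_{j-1}$, and nothing else. The unused defaults of those pairs contradict them, and the defaults after pair $j$ lack their preconditions. So only a default of pair $j$ can come next. It does not affect the earlier justifications, which mention neither $g_j$ nor $e_j$.

If $j\le m$, either default of the pair can be appended. If $j>m$, the first can be appended exactly when $W\wedge\varphi_j$ is consistent with the earlier values, and the second exactly when it is not.

After $s$ steps the process has thus carried out a run of the program, and every run arises in this way. Let $G$ be its output. The last default can now be appended: $W\wedge\cons(G)$ is consistent, and this default is not in $\Pi^\circ$. The process is then closed, and its extension is var-equivalent to $W\wedge\cons(G)$.
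\end{proof}

\subsection{Translation into Justified Default Logic}

If size is disregarded, justified default logic is enough. The lower bounds of the next section are thus not due to a lack of fail-safe translations.

\begin{theorem}\label{exp}
Every total set of $m$ defaults has a faithful modular translation into justified default logic with $2^{O(m\log m)}$ defaults.
\end{theorem}

\begin{proof}
Let $c$ range over pairs $(\Pi,F)$, where $\Pi$ is a sequence of distinct defaults and $F\subseteq D\setminus\Pi$. Put
\[
\alpha_c=\bigwedge_{d\in\Pi}\bigl(\cons(\Pi[d])\rightarrow\pre(d)\bigr)
\wedge\bigwedge_{d\notin\Pi\cup F}\neg\bigl(\cons(\Pi)\wedge\just(d)\bigr).
\]
Let $B_c$ contain $\true$, the formulae $\just(d)$ for $d\in\Pi$, and the formulae $\neg\pre(d)$ for $d\in F$. Call $c$ valid if $W\models\alpha_c$ and $W\wedge\cons(\Pi)\wedge\beta$ is consistent for every $\beta\in B_c$. Then $\Pi$ is a successful and closed Reiter process exactly when some $(\Pi,F)$ is valid.

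With new variables $h_c$ and $e_{c,\beta}$, take $W'=\true$ and the defaults
\[
\frac{:h_c\rightarrow\beta}{e_{c,\beta}}\quad(\beta\in B_c),
\qquad
q_c=\frac{\alpha_c\wedge\bigwedge_{\beta\in B_c}e_{c,\beta}:\true}
{\cons(\Pi)\wedge h_c\wedge\bigwedge_{c'\ne c}\neg h_{c'}}.
\]
A process contains at most one $q_c$. Until it does, every default of the first kind can be appended. Also, $q_c$ can then be appended successfully exactly when all $e_{c,\beta}$ have been derived and $c$ is valid. By totality, every successful and closed process contains a $q_c$. Its extension is var-equivalent to $W\wedge\cons(\Pi)$, and every valid $c$ occurs.
\end{proof}

\section{Impossibility of Translations}

All our hard sets consist of defaults without preconditions. They are best described by a relation on points. Say that $u$ \emph{spares} $v$ if, for each $d\in D$, $u\models\just(d)$ implies $v\models\cons(d)$.

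\begin{lemma}\label{fix}
If $D$ has no preconditions, the model sets of the Reiter extensions of $\dt{D,W}$ are the solutions $S$ of
\[
S=\{v\in M:\text{ every }u\in S\text{ spares }v\}.
\]
In particular, any two points of an extension spare each other.
\end{lemma}

\begin{proof}
Let $G_S$ be the set of defaults whose justification is true at some point of $S$. The right-hand side is the model set of $W\wedge\cons(G_S)$. A process $\Pi$ such that $W\wedge\cons(\Pi)$ has model set $S$ is successful and closed exactly when its set of defaults is $G_S$. So extensions are solutions. Conversely, a solution is nonempty because $M$ is, and any ordering of $G_S$ is then such a process.
\end{proof}

\subsection{Arbitrary Fail-Safe Semantics}

Let $n\ge1$. A point over $x_1,\dots,x_n,y_0,\dots,y_n$ is a pair $(a,b)$ of a \emph{row} $a\in\{0,1\}^n$ and a \emph{column} $b\in\mathbb Z/2^{n+1}\mathbb Z$. The formula $\sigma_j=y_j\oplus(y_0\wedge\dots\wedge y_{j-1})$ gives bit $j$ of $b+1$. Writing $\varphi^1$ for $\varphi$ and $\varphi^0$ for $\neg\varphi$, put
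\[
D_n=\left\{\left.\frac{:x_i^p\wedge\sigma_j^q}{x_i^p\vee y_j^q}\ \right|\
1\le i\le n,\ 0\le j\le n,\ p,q\in\{0,1\}\right\}.
\]
This set has $O(n^3)$ symbols. The point $(a,b)$ spares $(a',b')$ when, for all $i$ and $j$, either $a'_i=a_i$ or $b'_j=(b+1)_j$. This means that $a'=a$ or $b'=b+1$.

\begin{lemma}\label{php}
The extensions of $\dt{D_n,W}$ are:
\begin{enumerate}
\item the intersections of $M$ with a row that have at least two points;
\item the singletons $\{(a,b)\}$ such that $(a,b)$ is the only point of $M$ in its row and $M$ has no point in column $b+1$.
\end{enumerate}
The set $D_n$ is total and $2^n$-bounded.
\end{lemma}

\begin{proof}
Points in different rows cannot spare each other, since $b'=b+1$ and $b=b'+1$ are incompatible. So an extension lies in one row. The points spared by two distinct points of a row are exactly those of that row. Lemma~\ref{fix} now gives the first case for extensions with several points, and the second for singletons. Each row contributes at most one extension.

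If no row has two points of $M$, then $1\le|M|\le2^n$. Some of the $2^{n+1}$ columns are occupied and some are not. An occupied column is then followed by an empty one, which gives an extension.
\end{proof}

Extensions of $D_n$ exist by the pigeonhole principle, which gives no way of locating them. A fail-safe semantics would give one.

\begin{theorem}\label{lower}
For every regular fail-safe semantics, every consequence-preserving modular translation of $D_n$ has size $2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
Let $\dt{D',W'}$ be such a translation. As observed in \cite{Lib07}, an extension of $\dt{D',W\wedge W'}$ can be found greedily: while the process is not closed, append a default that keeps it a successful process. Another $2n+1$ tests find a point consistent with this extension. By Lemma~\ref{sound}, that point belongs to an extension of $\dt{D_n,W}$.

The whole procedure makes at most $q$ tests on $W$, where $q$ is polynomial in $\|D'\|+n$. Suppose that $q<2^n-1$.

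An adversary keeps a set of \emph{frozen} rows, and a set $M_0$ of points in those rows with at most one point per row. Initially $M_0$ has one point, and only its row is frozen. A \emph{completion} is a set with at most one point per row that agrees with $M_0$ on the frozen rows.

If the tested formula is inconsistent for all completions, the adversary answers ``inconsistent''. Otherwise it picks a completion and a model of the tested formula for that completion. The model restricts to a single point. The adversary freezes the row of this point, copies the content of that row from the completion to $M_0$, and answers ``consistent''. The set of completions only shrinks, and all answers given so far are correct for every current completion.

The procedure outputs a point $(a,b)$ when at most $q+1<2^n$ rows are frozen. Take a row $a'$ that is not frozen, and let $M=M_0\cup\{(a',b+1)\}$. This is a completion, so the procedure outputs $(a,b)$ on it. But no row has two points of $M$, and column $b+1$ is occupied. By Lemma~\ref{php}, $(a,b)$ is in no extension, a contradiction. Hence $q\ge2^n-1$.
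\end{proof}

With $k=2^n$, the bound is $k^{\Omega(1)}$. The dependence on $k$ in Theorem~\ref{upper} is thus optimal up to the degree of the polynomial. Moreover, the background theory in the proof has at most $q+2$ models. For large $n$, a translation of polynomial size is therefore already wrong on a background theory of polynomial size.

\subsection{Normal, Justified and Constrained Default Logic}

The translation of Theorem~\ref{upper} consults models of $W$ that the final extension excludes. In the established semantics, a justification must instead be true in some model of the final extension. We show that this requirement has an exponential cost.

Let $n+1\ge2$ be a power of two. A point is now a triple of a \emph{side} in $\{0,1\}$, a \emph{level} in $\{1,\dots,n+1\}$, and a number $z$ with bits $z_1,\dots,z_n$, most significant first. The set $E_n$ has the following $2n+2$ defaults, for $s\in\{0,1\}$ and $1\le j\le n$:
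\[
\frac{:\mathit{side}=s\ \wedge\ \mathit{level}=j\ \wedge\ z_j}
{(\mathit{side}=s\ \wedge\ \mathit{level}>j)\rightarrow z_j},
\qquad
\frac{:\mathit{side}=s\ \wedge\ \mathit{level}=n+1\ \wedge\ \neg z_n}
{\mathit{side}=s}.
\]
For $0\le a,b\le2^n$, not both zero, let $W_{a,b}$ hold at the points of side $0$ with $z<a$ and at the points of side $1$ with $z<b$, on all levels.

\begin{lemma}\label{two}
The set $E_n$ is total and $2$-bounded. If $a$ is odd and $b$ is even, $\dt{E_n,W_{a,b}}$ has a single extension, which lies on side $0$. If $a$ is even and $b$ is odd, it has a single extension, which lies on side $1$.
\end{lemma}

\begin{proof}
Within a side, a point spares all points that are not on a higher level. Hence the equation of Lemma~\ref{fix} has a unique solution $K_s$ for the part of $M$ on side $s$, determined level by level. It is empty if that part is.

Call a point \emph{winning} if it has level $n+1$ and $z$ is even. A winning point spares no point of the other side, and any other point spares them all. So an extension with a winning point on side $s$ equals $K_s$, and one with no winning point equals $K_0\cup K_1$. Conversely, $K_s$ is an extension if it has a winning point, and $K_0\cup K_1$ is one if neither part has. There are thus one or two extensions.

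Now let $W=W_{a,b}$ with $a>0$. By induction on $j$, the points of $K_0$ on level $j$ are those whose $z<a$ agrees with $a-1$ on the first $j-1$ bits. Indeed, the lower levels force $z$ to have a $1$ wherever $a-1$ has one among these bits, and $z\le a-1$ then forces agreement. On level $n+1$, only $z=a-1$ remains. So $K_0$ has a winning point exactly when $a$ is odd, which is also true for $a=0$. Side $1$ is symmetric.
\end{proof}

\begin{theorem}\label{standard}
Every consequence-preserving modular translation of $E_n$ into normal, justified or constrained default logic has more than $2^{(n-1)/2}-1$ defaults, whatever the size of its formulae.
\end{theorem}

\begin{proof}
Normal default logic is a special case of justified default logic. Let $\dt{D',W'}$ be a translation with $m'$ defaults. Say that $\Pi$ \emph{works at} $(a,b)$ if it is a successful process of $\dt{D',W_{a,b}\wedge W'}$. Order the pairs componentwise. We use two facts.

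\begin{enumerate}
\item[(i)] If $\Pi$ works at two comparable pairs, it works at every pair between them. Entailment of the preconditions is inherited from the larger pair, and the consistency conditions from the smaller.

\item[(ii)] Suppose that $\Pi$ works at $(a,b)$. If $a$ is odd and $b$ is even, it works at $(a,0)$. If $a$ is even and $b$ is odd, it works at $(0,b)$.

For the first claim, continue $\Pi$ to a successful and closed process. By Lemmas~\ref{sound} and~\ref{two}, all models of its extension lie on side $0$. The models witnessing its consistency conditions therefore satisfy $W_{a,0}$. Its preconditions remain entailed. So it works at $(a,0)$, as does its prefix $\Pi$. The second claim is symmetric.
\end{enumerate}

Suppose that $2^n\ge2(m'+1)^2$. For $t=0,\dots,m'+1$, we construct a process $\Pi_t$ of length $t$ and an even number $a_t\ge2^n-2m't$ such that $\Pi_t$ works at $(1,0)$ and at $(a_t,a_t-1)$. For $t=m'+1$ this is a contradiction. We start with the empty process and $a_0=2^n$.

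Let $t\le m'$, so that $a_t\ge2(m'+1)$. Let $c$ be any of the $m'+1$ positive even numbers $a_t,a_t-2,\dots,a_t-2m'$. By (i), $\Pi_t$ works at $(c,c-1)$. It is not closed there. If it were, its extension would have models only on side $1$, whereas working at $(1,0)$ provides one on side $0$. Hence $\Pi_t\cdot[d]$ works at $(c,c-1)$ for some default $d$.

Two of these numbers, $c>c'$, share the same $d$. Put $\Pi_{t+1}=\Pi_t\cdot[d]$ and $a_{t+1}=c$. This process works at $(c',c'-1)$, and hence at $(0,c'-1)$ by (ii). Since
\[
(0,c'-1)\le(1,c')\le(c,c-1),
\]
it works at $(1,c')$ by (i). It then works at $(1,0)$ by (ii), as required.
\end{proof}

By Theorem~\ref{upper}, $E_n$ has a translation of polynomial size into two-stage default logic. The gap in Theorem~\ref{standard} is therefore due to the way these three logics obtain fail-safeness.

\subsection{Semantics That Guarantee Extensions}

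A semantics may guarantee extensions and still offer no greedy way of finding them. The adversary of Theorem~\ref{lower} then does not apply. We argue instead that a small translation into such a semantics would be a short proof of totality.

An instance $I$ of the \emph{tiling problem} consists of a finite set of tiles, horizontal and vertical compatibility relations, a tile $t_0$, and a number $\lambda$ in binary. It asks whether the $\lambda\times\lambda$ square can be tiled compatibly with $t_0$ at position $(0,0)$. This problem is NEXP-complete \cite[Chapter~20]{Pap94}.

Let $n\ge3$ be least with $\lambda\le2^n$. A \emph{cell} is an element of $\mathbb Z/4^n\mathbb Z$, and position $(i,j)$ of the square is cell $i2^n+j$. A point consists of a cell and of further bits, which encode a tile by a fixed surjection. In cell $0$, however, every point has tile $t_0$. Two points \emph{clash} if their cells are adjacent positions of the square and their tiles are incompatible. The \emph{next cell} of a point is its cell plus $3$.

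\begin{lemma}\label{tiling}
From $I$ one can build in polynomial time a set of defaults $D_I$ under which $u$ spares $v$ exactly when $v=u$, or $v$ clashes with $u$, or $v$ is in the next cell of $u$. This set is total if and only if $I$ has no tiling.
\end{lemma}

\begin{proof}
Taking the union of two sets of defaults without preconditions intersects their relations. The union of their relations is obtained from the defaults $\frac{:\beta\wedge\beta'}{\gamma\vee\gamma'}$, where $\frac{:\beta}{\gamma}$ is in the first set and $\frac{:\beta'}{\gamma'}$ is in the second.

The required relation is a union of six: equality, being in the next cell, and clashing in each of four directions. Each of them is an intersection of polynomially many conditions ``if $u$ satisfies $\beta$ then $v$ satisfies $\gamma$'' of polynomial size. Equalities and additions of constants are expressed bit by bit, and incompatibility tile by tile. A condition $\chi$ on $u$ alone is expressed by $\beta=\neg\chi$ and $\gamma=\false$. This gives $D_I$.

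Distinct points spare each other exactly when they clash, because $6\ne0$ modulo $4^n$. Let $u$ and $v$ clash. We claim that no third point is spared by both. It cannot clash with both, because the grid has no triangles. It cannot be in both next cells, which differ. Nor can it be in the next cell of one and clash with the other, because $3$ is not a sum of two of $\pm1,\pm2^n$ modulo $4^n$. By Lemma~\ref{fix}, every clashing pair in $M$ is an extension.

If $M$ has no clash, its extensions are the singletons $\{u\}\subseteq M$ such that $M$ has no point in the next cell of $u$. Since $3$ generates $\mathbb Z/4^n\mathbb Z$, there is such a $u$ unless $M$ occupies every cell. So a nonempty $M$ has no extension exactly when it occupies all cells without a clash. Such a set exists exactly when $I$ has a tiling.
\end{proof}

\begin{theorem}\label{total}
Deciding whether a set of defaults is total is $\coNEXP$-complete.
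\end{theorem}

\begin{proof}
Hardness is Lemma~\ref{tiling}. To refute totality in nondeterministic exponential time, guess a nonempty $M$ and check that no subset of $D$ is generating.
\end{proof}

Correctness of a translation is, like totality, a statement about all background theories. The next lemma shows that the part of it we need is nevertheless in the polynomial hierarchy.

Call $u$ \emph{doomed} in $M$ if $M$ has a point in the next cell of $u$ and no point that clashes with $u$. Fix a regular semantics that guarantees extensions. Call a pair $\dt{D',W'}$ \emph{defective} for $I$ if one of the following holds:
\begin{enumerate}
\item some point cannot be extended to a model of $W'$;
\item for some $W$ over $X$ that is consistent with $W'$, some extension of $\dt{D',W\wedge W'}$ is consistent with a point that is doomed in $M$.
\end{enumerate}

\begin{lemma}\label{defect}
A consequence-preserving modular translation of $D_I$ is not defective. If $I$ has a tiling, every pair is defective. Deciding whether a given pair is defective for a given $I$ is in $\Sigma^p_2$.
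\end{lemma}

\begin{proof}
An extension of $\dt{D_I,W}$ containing a doomed point $u$ would be $\{u\}$, as no point of $M$ clashes with $u$. But $u$ spares a point of $M$ in its next cell. So doomed points are in no extension, and the first claim follows from Lemma~\ref{sound} and the definition of modular translation.

Suppose that $I$ has a tiling and that the first defect is absent. Let $M$ occupy all cells without a clash. Then $\dt{D',W\wedge W'}$ has an extension. That extension is consistent with a point of $M$, and all points of $M$ are doomed. This proves the second claim.

The first defect is clearly a $\Sigma^p_2$ property. For the second, guess a sequence $\Pi$ and a point $u$. A polynomial-time procedure with tests on $W$ checks that $\Pi$ is a successful and closed process, that its extension is consistent with $u$, and that $u$ is doomed. Instead of guessing $W$, guess answers that make this procedure accept. For every test $W\wedge\varphi$ or $\neg W\wedge\varphi$ answered ``consistent'', also guess a model of $\varphi$, and call its restriction to $X$ the witness of the test.

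Let $\mathit{In}$ consist of:
\begin{itemize}
\item the witnesses of the tests $W\wedge\varphi$;
\item the points that extend to a model of some $\varphi$ for which $\neg W\wedge\varphi$ was answered ``inconsistent''.
\end{itemize}
Define $\mathit{Out}$ in the same way, exchanging $W$ and $\neg W$.

If some $W$ gives the guessed answers, the witnesses can be chosen so that $\mathit{In}\subseteq M$ and $\mathit{Out}\cap M=\emptyset$. Conversely, if $\mathit{In}$ and $\mathit{Out}$ are disjoint, then $M=\mathit{In}$ gives the guessed answers. One of them is that $W\wedge W'\wedge\cons(\Pi)$ is consistent, so this $W$ is consistent with $W'$. It is therefore enough to check disjointness. Membership in either set is in NP, so disjointness is in coNP.
\end{proof}

\begin{theorem}\label{nexp}
The following are equivalent:
\begin{enumerate}
\item $\NEXP=\Sigma^p_3$;
\item there is a regular semantics that guarantees extensions and into which all total sets have faithful modular translations of polynomial size;
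\item there is such a semantics for consequence-preserving translations.
\end{enumerate}
The same equivalence holds with $\Sigma^p_2$ in place of $\Sigma^p_3$ and polynomial time in place of polynomial size.
\end{theorem}

\begin{proof}
The second statement implies the third. Assume the third. By Lemmas~\ref{tiling} and~\ref{defect}, $I$ has no tiling exactly when some pair within the polynomial size bound is not defective. This is a $\Sigma^p_3$ condition. Thus
\[
\coNEXP\subseteq\Sigma^p_3\subseteq\mathrm{EXP}\subseteq\coNEXP.
\]
These classes coincide and are closed under complement, so $\NEXP=\Sigma^p_3$.

If the translation takes polynomial time, run it on $D_I$ within its time bound. Then $I$ has no tiling exactly when the run outputs a pair that is not defective. This gives $\coNEXP\subseteq\Pi^p_2$, and hence $\NEXP=\Sigma^p_2$.

Now assume $\NEXP=\Sigma^p_3$. Then $\NEXP=\mathrm{EXP}=\coNEXP$, and totality is in $\Sigma^p_3$ by Theorem~\ref{total}. There are thus a polynomial $p=p(\|D\|)$ and a formula $\psi_{D,w}(z,y)$, computable in polynomial time, such that
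\[
D\text{ is total}\iff
\exists w\in\{0,1\}^p\ \forall z\in\{0,1\}^p\ \exists y\ \psi_{D,w}(z,y).
\]
Reserve variables $v_1,v_2,\dots$ for the translation. The \emph{markers} of $w$ are the defaults $\frac{:v_i^{w_i}}{\true}$ for $1\le i\le p$, where again $v^1=v$ and $v^0=\neg v$.

We define a semantics in which every process is successful. Suppose that the defaults of a theory are a set $D$ without reserved variables, together with the markers of a string $w$ of length $p$. Then $\Pi$ is closed in two cases:
\begin{enumerate}
\item $\Pi$ is a successful and closed Reiter process of $\dt{D,W}$;
\item $\Pi$ consists of markers, and $\psi_{D,w}(z,y)$ is unsatisfiable when $z$ is the characteristic vector of those markers.
\end{enumerate}
For any other set of defaults, only the empty process is closed. This semantics is regular.

It also guarantees extensions. If $\forall z\exists y\,\psi_{D,w}$ is true, then $D$ is total and the first case occurs. If it is false, the second case occurs, because every sequence of distinct markers is a process.

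Translate a total $D$ by adding the markers of a string $w$ that makes $\forall z\exists y\,\psi_{D,w}$ true, with $W'=\true$. The second case never occurs, so the translation is faithful. If $\NEXP=\Sigma^p_2$, totality is in $\Pi^p_2$ and $\psi_{D,w}$ can be chosen independently of $w$. Any $w$ will then do, and the translation takes polynomial time.
\end{proof}

The theorem also applies to syntactic restrictions of Reiter's logic. A class of total sets recognizable in polynomial time defines a regular semantics that guarantees extensions: use Reiter's semantics inside the class and only the empty process outside it. Unless $\NEXP=\Sigma^p_3$, no such class admits consequence-preserving modular translations of polynomial size for all total sets.

\section{Conclusions}

Failure can save exponential space even in sets of defaults that never lack extensions, provided that the defaults must serve for all background theories. Against two-stage default logic, the saving is at most polynomial in the size and in the largest number of extensions. Against the established fail-safe semantics, it is exponential with two extensions. No other regular way of guaranteeing extensions avoids a superpolynomial loss, unless NEXP collapses to the third level of the polynomial hierarchy.

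The lower bounds use background theories that are arbitrary formulae, and semantics that see them only through consistency tests. They say nothing about background theories restricted to sets of literals. The results relate to earlier work as follows.

\begin{enumerate}
\item The polynomial-size translations of Liberatore into fail-safe semantics \cite{Lib07,Lib14} are given an extension of the particular theory $\dt{D,W}$. They are not modular, and so do not conflict with Theorems~\ref{lower} and~\ref{standard}. His negative results rest on complexity assumptions.

\item Delgrande and Schaub \cite{DS03} and Janhunen \cite{Jan03} separate Reiter's logic from justified and from normal default logic, respectively, by means of theories without extensions. Totality excludes such theories. By Theorem~\ref{exp}, what remains for justified default logic is a difference in size.

\item For logic programs, having a model under every set of facts was studied by Papadimitriou and Yannakakis \cite{PY97} and by Alviano, Faber and Woltran \cite{AFW14}. The propositional problems there lie in the polynomial hierarchy. Lemma~\ref{fix} is a form of the known link between extensions and kernels of graphs \cite{DM94,PS94}, with truth assignments as vertices.

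\item Few witnesses are known to allow deterministic simulation in communication complexity \cite{KNSW94,GT03}. Shrinking a set of candidates with the help of an NP oracle is an idea from learning theory \cite{BCGKT96}. Lemmas~\ref{progress} and~\ref{list} combine these ideas for consistency tests. The adversary of Theorem~\ref{lower} is of the standard kind used against NP queries in oracle constructions, as in \cite{Wil85}.

\item Theorem~\ref{nexp} is related to the question of whether total search problems have a complete problem. Pudl\'ak \cite{Pud15} gives an oracle relative to which they do not. He also discusses the device, used in our converse direction, of accepting either a solution or evidence against the argument for totality.
\end{enumerate}

Two questions remain open. One is whether the translation of Theorem~\ref{upper} can be produced deterministically within the same time bound. The other is whether sets that always have exactly one extension have modular translations of polynomial size into justified default logic.

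\end{document}
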